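# Statistical Accuracy in Any Order: An Adaptive Newton Method for Unshuffled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ada Newton keeps a growing training set solved to statistical accuracy in about two passes, provided the samples are independent and identically distributed. We ask what this costs when the samples arrive in an arbitrary order. For nonnegative, Lipschitz, self-concordant losses in dimension $p$, we give a randomized Newton method that solves every prefix of size $n$ to accuracy $v/n$, where $1\le v\le p$, in $\tilde O(\sqrt{p/v})$ passes. It works even against an adaptive adversary. At the statistical accuracy $p/n$ this means polylogarithmically many passes and $\tilde O(p^2)$ arithmetic operations per sample. For large datasets the number of passes is optimal up to logarithms, while deterministic methods need polynomially many. The result fails for the logistic loss. There, under the strong exponential time hypothesis, nearly linear time on $N$ samples is possible at accuracy $N^{-1/2}$ and at no polynomially finer accuracy.

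## 1 Introduction

Adaptive sample size methods [5, 6, 7, 11, 16] solve more than the problem they are given. The Ada Newton method of Mokhtari and Ribeiro [16] repeatedly doubles the training set and takes one Newton step on a regularized risk. By Proposition 5 of that paper, each iterate stays within a constant multiple of the statistical accuracy until the next doubling. Two passes therefore solve the empirical risk minimization (ERM) problem of *every* prefix of the data.

This conclusion rests on each prefix being a random sample of one distribution. A stored dataset can be shuffled. Data that arrive sorted by time, source or label cannot be, if a solution is needed as they arrive. How many passes does it then take to keep all prefixes solved?

For least squares, recursive updates give exact solutions in $O(p^2)$ operations per sample; see [10] for the complexity of that problem. For other losses the closest work we know is that of Mavrothalassitis, Skoulakis, Dadi and Cevher [15]. They solve all $N$ prefixes of a smooth, strongly convex sum to accuracy $\epsilon$ with $\tilde O(N\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients. At $\epsilon=1/N$ this is $N^{1/3}$ passes, even when the condition number is constant. Four obstacles stand in the way of doing better.

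- **(i)** The minimizer keeps moving, so the number of updates is polynomial in $N$, and they cannot each use a full pass.
- **(ii)** A regularizer of order $1/n$ leaves a condition number of order $n$.
- **(iii)** The target is the sampling error of the whole dataset, so a plain subsample is too inaccurate.
- **(iv)** Even deciding which samples to revisit appears to require a pass.

We overcome these obstacles with a method that we call Lazy Ada Newton (Section 3). It stores a quadratic model of each loss and renews that model only when the iterate has moved in the loss's own local norm. The key observation is that the total squared movement in these norms is paid for by the growth of the optimal cumulative loss. That growth is $O(N)$ in any order. The method reaches accuracy $v/n$ in $\tilde O(\sqrt{p/v})$ passes (Section 4). Section 5 gives a matching lower bound and shows that neither randomization nor self-concordance can be dropped.

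Several ingredients come from earlier work. Stored quadratic models are the basis of incremental Newton methods [21]. Lazy updates over dyadic time windows come from robust interior point methods [4, 12, 13], and monotone potentials are used for incremental problems in [3]. Our gradient correction is a multilevel Monte Carlo estimator [9, 20], and our normalization of the Newton decrement is that of [14].

## 2 Empirical risk minimization in arbitrary order

Convex losses $f_1,\dots,f_N:\mathbb R^p\to\mathbb R$ arrive one at a time, and $N$ is known. Each loss may be chosen with knowledge of everything the algorithm has done so far, including its random choices. As in [16], the regularized risk of the first $n$ samples is
$$R_n(w)=\frac1n\sum_{i\le n}f_i(w)+\frac{cV_n}{2}\|w\|^2,\qquad V_n=\frac vn. \tag{1}$$
Here $v$ is a positive integer and $c\ge200$ is a fixed integer. The choice $v=1$ is the one in the experiments of [16], and $v=p$ is the parametric rate. The choice $v\approx\sqrt N$ gives $V_n$ of order $n^{-1/2}$ for $n$ of order $N$.

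Let $w_n^*$ minimize $R_n$. Before seeing $f_{n+1}$, the algorithm must output a point $w_n$ with
$$R_n(w_n)-R_n(w_n^*)\le V_n. \tag{2}$$
An *evaluation* returns the value, gradient and Hessian of one loss at one point. A *pass* is $N$ evaluations. We count arithmetic operations separately.

It is convenient to work with sums. Put
$$\Lambda=cv,\qquad F_n(w)=\sum_{i\le n}f_i(w)+\frac\Lambda2\|w\|^2,\qquad F_n^*=\min F_n, \tag{3}$$
with $w_0^*=0$. Then (2) reads $F_n(w_n)-F_n^*\le v$. We write $\|y\|_A=(y^TAy)^{1/2}$ and $\|y\|_{i,u}=\|y\|_{\nabla^2f_i(u)}$. The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $c$. The notation $\tilde O$ also hides powers of $\ell=\lceil\log_2(2Np)\rceil$.

A basic example of a self-concordant loss, in any dimension, is
$$h(x)=\sqrt{1+\|x\|^2}-1-\log\frac{1+\sqrt{1+\|x\|^2}}2,\qquad \nabla h(x)=\frac{x}{1+\sqrt{1+\|x\|^2}}.$$
It is the conjugate of the barrier $-\log(1-\|g\|^2)$ and hence self-concordant [18]. Losses of this form were proposed for robust regression in [19].

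This loss already exhibits obstacle (i). In one dimension, with $v\ll N$, present $N/2$ copies of $h(w)$ and then $N/2$ copies of $h(w-1)$. The minimizer travels a constant distance in steps of size $O(1/N)$, while (2) confines $w_n$ to within $O(\sqrt{v/N})$ of it. A method that spends a full Newton step on each change of its output therefore needs $\Omega(\sqrt{N/v})$ passes.

## 3 Lazy Ada Newton

Let $v\le p$. We split the data into $T=N/v$ batches of size $v$ and put $n_t=vt$. (An incomplete last batch needs no step, so we may assume that $v$ divides $N$.) The algorithm holds a point $u_t$ while batch $t$ arrives. It outputs that point for every $n$ in the batch and then takes one unit Newton step. The parameters are
$$\beta=\sqrt{pv},\qquad \rho^2=\theta\,\ell^{-4}\sqrt{v/p},\qquad \rho_j=2^{-j}\rho,\qquad J=2\ell,\qquad \gamma=\frac1{10c\sqrt{pN}},$$
where $\theta\le 1/40000$ is a small positive constant depending on $c$. In particular $J\rho\le1/100$.

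**Checkpoints.** Elapsed time is measured by the observed loss,
$$b(s,t)=\sum_{s<k\le t}\ \sum_{n_{k-1}<i\le n_k}\bigl(1+f_i(u_k)\bigr). \tag{4}$$
Time $0$ is checkpoint number $0$. Time $t$ is a checkpoint if $b(s,t)\ge\beta$, where $s$ is the preceding checkpoint.

We arrange the times in a tree rooted at $0$. For an integer $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared. If $t$ is checkpoint number $k$, its parent $\pi(t)$ is checkpoint number $k^-$. Otherwise $\pi(t)=s+(t-s)^-$, where $s$ is the preceding checkpoint. Counting a node among its own ancestors, we have the following properties.

- **(T1)** The depth is at most $J$, and the last checkpoint $s\le t$ is an ancestor of $t$.
- **(T2)** Each time lies in at most $J$ of the intervals $(\pi(t),t]$.
- **(T3)** The parent $\pi(t)$ is an ancestor of $t-1$. If $t$ is a checkpoint, $\pi(t)$ is also an ancestor of the preceding checkpoint.

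**Anchors.** At time $t$, sample $i\le n_t$ has an anchor for each level $j=0,\dots,\ell$, defined by
$$a_i^j(t)=\begin{cases}a_i^j(\pi(t))&\text{if } i\le n_{\pi(t)}\text{ and }\|u_t-u_{\pi(t)}\|_{i,\,a_i^j(\pi(t))}\le\rho_j,\\ u_t&\text{otherwise.}\end{cases} \tag{5}$$
In the second case we say that the anchor is *reset*. The quadratic model at $a=a_i^j(t)$ predicts the gradient
$$m_i^j(t)=\nabla f_i(a)+\nabla^2f_i(a)(u_t-a). \tag{6}$$
Level $0$ is computed for all samples at all times. The finer levels are computed only at checkpoints, and only for random subsets.

**Correction.** After $f_i$ arrives, we put $i$ in a set $\mathcal I_j$ with probability $4^{-j}$, independently for $j=1,\dots,\ell$. The set $\mathcal I_0$ contains every index. At a checkpoint $s$, the error of the level-$0$ models is estimated by
$$z_s=\sum_{i\le n_s}\zeta_i(s),\qquad \zeta_i(s)=\sum_{j=1}^{\ell}4^j\,\mathbf 1[i\in\mathcal I_j]\,\bigl(m_i^j(s)-m_i^{j-1}(s)\bigr). \tag{7}$$
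If $s\le t$ is the last checkpoint, the Newton step at time $t$ uses
$$g_t=\Lambda u_t+\sum_{i\le n_t}m_i^0(t)+z_s,\qquad \tilde H_t=\Lambda I+\sum_{i\le n_t}\nabla^2f_i\bigl(a_i^0(t)\bigr). \tag{8}$$

> **Algorithm 1: Lazy Ada Newton**
>
> Set $u_1=0$ and $z_0=0$. For $t=1,\dots,T$:
>
> 1. For each sample $i$ of batch $t$, output $w_i=u_t$, evaluate $f_i$ at $u_t$, and draw its memberships in $\mathcal I_1,\dots,\mathcal I_\ell$.
> 2. Decide from (4) whether $t$ is a checkpoint, and determine $\pi(t)$.
> 3. Update the level-$0$ anchors by (5).
> 4. If $t$ is a checkpoint, update levels $j-1$ and $j$ on $\mathcal I_j$ for each $j\ge1$, and compute $z_t$ by (7).
> 5. Let $u_{t+1}$ be a point of $\gamma\mathbb Z^p$ nearest to $u_t-\tilde H_t^{-1}g_t$.

Steps 3 and 4 do not scan the samples. The anchors to be reset are found in a search tree of summed Hessians, described in Section 7.3.

**Theorem 1.** *Suppose that Assumptions 1 and 2 below hold and that $1\le v\le p$. With probability at least $1-1/N$, the outputs of Algorithm 1 satisfy (2) for all $n\le N$, and the algorithm uses*
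$$O\bigl(B\sqrt{p/v}\;\ell^6\bigr)\ \text{passes}\quad\text{and}\quad O\bigl(BNp^2\sqrt{p/v}\;\ell^7+Np^3/v\bigr)\ \text{arithmetic operations}.$$
*Here $B\ge1$ is an upper bound on the losses at the origin.*

*Proof.* See Section 4. ∎

For $v=p$ and constant $B$, the total work is $\tilde O(Np^2)$. Up to logarithms, this is the cost of adding up one Hessian per sample, which Ada Newton pays on shuffled data.

## 4 Convergence Analysis

We use the following two assumptions.

**Assumption 1.** Each $f_i$ is convex, $1$-Lipschitz and nonnegative, with $f_i(0)\le B$ for some $B\ge1$.

**Assumption 2.** Each $f_i$ is self-concordant: it is $C^3$ and $|D^3f_i(u)[y,y,y]|\le2\|y\|_{i,u}^3$ for all $u,y$.

The regression loss $h(x^Tw-y)$ with $\|x\|\le1$ and $|y|\le B$ satisfies both. Nonnegativity is used only at the iterates, which have norm at most $N$. So the classification loss $h(t)-t$, with $t=yx^Tw/2$ and $y=\pm1$, is also covered after adding a constant of order $\log N$.

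We recall two standard facts [17, Theorems 4.1.6 and 4.1.7]. They extend to singular Hessians by adding a vanishing quadratic. With $r=\|w-u\|_{i,u}$,
$$(1-r)^2\nabla^2f_i(u)\preceq\nabla^2f_i(w)\preceq(1-r)^{-2}\nabla^2f_i(u)\qquad\text{if } r<1, \tag{9}$$
$$f_i(w)-f_i(u)-\nabla f_i(u)^T(w-u)\ge r-\log(1+r)\ge\tfrac14\min\{1,r^2\}. \tag{10}$$
Integrating (9) gives, for $r<1$ and all $y$,
$$\bigl|y^T\bigl(\nabla f_i(w)-\nabla f_i(u)-\nabla^2f_i(u)(w-u)\bigr)\bigr|\le\frac{r^2}{1-r}\|y\|_{i,u}. \tag{11}$$
Now add the first inequality of (10) for $w=u+\tau y$ and $w=u-\tau y$, use the Lipschitz bound, and let $\tau\to\infty$. This gives $\|y\|_{i,u}\le\|y\|$. Consequently,
$$\nabla^2f_i\preceq I,\quad\text{and (9) also holds with } r=\|w-u\|. \tag{12}$$

Define the normalized Newton decrement
$$\lambda_n(w)=\Lambda^{-1/2}\|\nabla F_n(w)\|_{\nabla^2F_n(w)^{-1}}.$$
Call $u_t$ *centered* if $\lambda_{n_{t-1}}(u_t)\le1/c$. Our first proposition says that centered points are accurate, and that one inexact Newton step per batch keeps the iterates centered.

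**Proposition 2.** *Suppose that the losses are convex, $1$-Lipschitz and satisfy (12), and that $u_t$ is centered.*

*(a) For $n_{t-1}\le n\le n_t$ we have $\|u_t-w_n^*\|\le1/25$ and $F_n(u_t)-F_n^*\le v$. Moreover $\|u_t\|\le N$.*

*(b) Let $H=\nabla^2F_{n_t}(u_t)$. The point $u_{t+1}$ is centered provided that*
$$0.9H\preceq\tilde H_t\preceq1.1H,\qquad \|g_t-\nabla F_{n_t}(u_t)\|_{H^{-1}}\le\frac{\sqrt\Lambda}{4c}. \tag{13}$$

*Proof.* See Section 7.1 in the Appendix. ∎

The next proposition takes the place of the statistical hypotheses of [16]. The triangle inequality would suggest a bound that is quadratic in the elapsed time. What matters is that the bound is linear.

**Proposition 3.** *If $u_1,\dots,u_t$ are centered, then $b(0,t)\le3BN$, and for $1\le s\le t$,*
$$\sum_{i\le n_s}\min\bigl\{1,\|u_t-u_s\|_{i,u_s}^2\bigr\}\le30\,b(s,t). \tag{14}$$

*Proof.* Comparing minimizers gives $f_n(w_n^*)\le F_n^*-F_{n-1}^*\le f_n(w_{n-1}^*)$. If $n$ is in batch $k$, both outer terms are within $1$ of $f_n(u_k)$, by Proposition 2(a). Summing over $n$ yields
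$$b(0,t)\le2n_t+F_{n_t}^*\le3BN,\qquad F_{n_t}^*-F_{n_s}^*\le b(s,t).$$
Let $s<t$ and write $b=b(s,t)$, so that $b\ge v$. The losses are nonnegative, so $F_{n_s}(u_t)\le F_{n_t}(u_t)\le F^*_{n_t}+v$. Therefore
$$F_{n_s}(u_t)-F_{n_s}^*\le2b,\qquad F_{n_s}(u_s)-F_{n_s}^*\le b. \tag{15}$$
Sum (10) over $i\le n_s$ at the base point $x=w_{n_s}^*$, where $\nabla F_{n_s}$ vanishes. By (15),
$$\sum_{i\le n_s}\Bigl(\min\{1,\|u_t-x\|_{i,x}^2\}+\min\{1,\|u_s-x\|_{i,x}^2\}\Bigr)\le12b.$$
Since $\|u_s-x\|\le1/25$, (12) gives $\|\cdot\|_{i,u_s}^2\le1.09\|\cdot\|_{i,x}^2$. By the triangle inequality, the left side of (14) is at most $2\cdot1.09\cdot12b\le30b$. ∎

Proposition 3 explains the choice of $\rho$. Anchors of radius $\rho$ are reset $\tilde O(N/\rho^2)$ times in total. Each model has a gradient error of order $\rho^2$ in its local norm, up to logarithms. These errors could align and produce an objective gap of order $N\rho^4$. The correction (7) makes them behave like independent centered errors, which reduces the gap to order $p\rho^4$. Setting $p\rho^4\approx v$ gives $\sqrt{p/v}$ passes.

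The next two propositions make this precise. They hold on an event $\mathcal E$ of probability at least $1-1/N$, defined in Lemma 9.

**Proposition 4.** *On $\mathcal E$, if $u_1,\dots,u_t$ are centered and $\theta$ is small enough in terms of $c$, then (13) holds.*

*Proof.* See Section 7.2 in the Appendix. ∎

**Proposition 5.** *On $\mathcal E$, if all iterates are centered, Algorithm 1 can be implemented within the bounds of Theorem 1.*

*Proof.* See Section 7.3 in the Appendix. ∎

Theorem 1 now follows by induction on the event $\mathcal E$. The point $u_1=0$ minimizes $F_0$ and is centered. If $u_1,\dots,u_t$ are centered, Propositions 4 and 2(b) show that $u_{t+1}$ is centered. Proposition 2(a) then gives (2) for every $n$, and Proposition 5 gives the cost.

## 5 Lower Bounds

The first result concerns algorithms that learn about the losses only through evaluations. It holds even if all $N$ losses are fixed in advance and can be evaluated from the start.

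**Theorem 6.** *There are constants $C,\kappa>0$ such that the following holds for losses satisfying Assumptions 1 and 2 with $B=1$.*

*(a) Let $p\ge Cv$ and $N\ge Cpv$. No randomized algorithm that makes at most $\kappa\sqrt{p/v}$ passes satisfies (2) for all $n$, with probability at least $2/3$, on every input.*

*(b) Let $p\ge2$ and $N\ge Cv$. No deterministic algorithm that makes at most $\kappa(N/v)^{1/4}$ passes satisfies (2) for all $n$ on every input.*

*Proof.* See Section 7.4 in the Appendix. ∎

Thus the optimal number of passes in the range of part (a) is $\tilde\Theta(\sqrt{p/v})$. Part (b) applies to every deterministic variant of Ada Newton. If the order of the data supplies no randomness, the algorithm has to supply it.

The experiments in [16] use logistic losses $f_i(w)=\varphi(x_i^Tw)$, where $\varphi(t)=\log(1+e^t)$ and the label is absorbed into $x_i$. For $\|x_i\|\le1$ these satisfy Assumption 1 with $B=1$. They also satisfy (12), because $|\varphi'''|\le\varphi''\le1$. They do not satisfy Assumption 2, and in arbitrary order this changes the complexity.

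**Theorem 7.** *Consider logistic losses with $\|x_i\|\le1$.*

*(a) For any $1\le v\le N$, a randomized Newton method satisfies (2) for all $n$ with probability $1-O(1/N)$. It uses $\tilde O(1+N/v^2)$ passes and $\tilde O((N+N^2/v^2)p^3)$ arithmetic operations.*

*(b) Fix $0\le\alpha<1/2$, $\epsilon>0$, and an efficiently computable rule $v=v(N,p)\le pN^\alpha$. Assume the strong exponential time hypothesis (SETH) for randomized algorithms. Then no algorithm running in time $N^{2-2\alpha-\epsilon}\,\mathrm{poly}(p)$ satisfies (2) for all $n$, with probability at least $2/3$, on every input.*

*Proof.* See Section 7.5 in the Appendix. ∎

Take $v=p$ with $p$ polylogarithmic in $N$. Self-concordant losses then take nearly linear time. Under SETH, the logistic loss takes time $N^{2-o(1)}$, as much as solving every prefix from scratch.

## 6 Discussions

The obstacles of Section 1 are resolved as follows.

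- **(i)** The method takes $N/v$ Newton steps, but each one revisits only the samples whose local geometry has changed.
- **(ii)** Movement is measured in local norms, so the condition number enters only through logarithms.
- **(iii)** Every sample contributes its own model. Subsampling is used only to estimate the small errors of these models.
- **(iv)** Sums of stored Hessians locate the stale models without a scan.

The bounds are amortized, and the method stores $\tilde O(Np^2)$ numbers. We have not optimized the logarithmic factors and make no claim about practical speed. Theorem 6(a) does not cover $p>N/v$, where Theorem 1 can be improved. Indeed, the proof of Theorem 7(a) uses only Assumption 1 and (12), so for constant $B$ its dimension-free pass bound also holds for self-concordant losses. We leave the optimal number of passes in that range open.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

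[2] A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NeurIPS, 2017.

[3] J. van den Brand, Y. P. Liu and A. Sidford. Dynamic maxflow via dynamic interior point methods. STOC, 2023.

[4] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[5] H. Daneshmand, A. Lucchi and T. Hofmann. Starting small: learning with adaptive sample sizes. arXiv:1603.02839, 2016.

[6] H. Daneshmand, A. Lucchi and T. Hofmann. DynaNewton: accelerating Newton's method for machine learning. arXiv:1605.06561, 2016.

[7] M. Eisen, A. Mokhtari and A. Ribeiro. Large scale empirical risk minimization via truncated adaptive Newton method. arXiv:1705.07957, 2017.

[8] C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

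[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.

[10] S. Jiang, B. Peng and O. Weinstein. The complexity of dynamic least-squares regression. FOCS, 2023.

[11] Q. Jin and A. Mokhtari. Exploiting local convergence of quasi-Newton methods globally: adaptive sample size approach. arXiv:2106.05445, 2021.

[12] Y. T. Lee, Z. Song and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. COLT, 2019.

[13] Y. T. Lee and S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

[14] U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771, 2019.

[15] I. Mavrothalassitis, S. Skoulakis, L. Dadi and V. Cevher. Efficient continual finite-sum minimization. ICLR, 2024.

[16] A. Mokhtari and A. Ribeiro. Adaptive Newton method for empirical risk minimization to statistical accuracy. arXiv:1605.07659, 2016.

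[17] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[19] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838, 2018.

[20] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.

[21] A. Rodomanov and D. Kropotov. A superlinearly-convergent proximal Newton-type method for the optimization of finite sums. ICML, 2016.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

## 7 Appendix

We begin with two lemmas. Write $e_i^j(t)=\nabla f_i(u_t)-m_i^j(t)$ for the error of a model. To count resets, put $\phi_i^j(t)=1$ for $n_{\pi(t)}<i\le n_t$, and
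$$\phi_i^j(t)=\min\bigl\{1,\ \rho_j^{-2}\|u_t-u_{\pi(t)}\|^2_{i,u_{\pi(t)}}\bigr\}\qquad\text{for } i\le n_{\pi(t)}.$$
Let $\Phi_j(t)=\sum_{i\in\mathcal I_j,\,i\le n_t}\phi_i^j(t)$.

**Lemma 8.** *For arbitrary iterates, the anchor $a=a_i^j(t)$ satisfies $\|u_t-a\|_{i,a}\le J\rho_j$, and for all $y$,*
$$|y^Te_i^j(t)|\le2J^2\rho_j^2\|y\|_{i,u_t},\qquad 4^j\bigl|y^T(m_i^j(t)-m_i^{j-1}(t))\bigr|\le10J^2\rho^2\|y\|_{i,u_t}\quad(j\ge1). \tag{16}$$
*If this anchor is reset at time $t$, then $\phi_i^j(t)\ge1/2$. If $u_1,\dots,u_t$ are centered, then*
$$\sum_{i\le n_t}\phi_i^j(t)\le31\,b(\pi(t),t)/\rho_j^2. \tag{17}$$

*Proof.* The anchor is the iterate of an ancestor of $t$. At most $J$ edges follow that ancestor, and each has length at most $\rho_j$ in $\|\cdot\|_{i,a}$. This proves the first claim.

Since $J\rho_j\le1/100$, the first inequality in (16) follows from (11) and (9). The second follows from $m_i^j-m_i^{j-1}=e_i^{j-1}-e_i^j$.

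By the first claim at time $\pi(t)$ and (9), the norms at $u_{\pi(t)}$ and at $a_i^j(\pi(t))$ agree within a factor $0.99$. This gives the statement about resets. Finally, (17) follows from (14) and $n_t-n_{\pi(t)}\le b(\pi(t),t)$. ∎

The iterates depend on the sets $\mathcal I_j$, so we cannot treat them as fixed when we take expectations. However, rule (5) involves only the ancestors of a node, and this permits a union bound.

Let $\mathcal G=\{w\in\gamma\mathbb Z^p:\|w\|\le N\}$. A *configuration* consists of times $0<t_1<\dots<t_k=s\le T$ with $k\le J$, points $u_{t_1},\dots,u_{t_k}\in\mathcal G$, and one further point $u\in\mathcal G$. We read the times as the path from the root to $s$. This defines $m_i^j(s)$, $\zeta_i(s)$, $\phi_i^j(s)$ and $\Phi_j(s)$. Call $i\le n_s$ *near* if $\|u-u_s\|_{i,u_s}\le1/2$, and *far* otherwise. Put
$$Z=\sum_{i\text{ near}}\bigl(\zeta_i(s)-m_i^\ell(s)+m_i^0(s)\bigr).$$

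**Lemma 9.** *There is an event $\mathcal E$ of probability at least $1-1/N$ on which, for every configuration and every $j=1,\dots,\ell$,*
$$\|Z\|_{\nabla^2F_{n_s}(u)^{-1}}\le C\ell^{7/2}\rho^2\sqrt p,\qquad \Phi_j(s)\le2\cdot4^{-j}\sum_{i\le n_s}\phi_i^j(s)+Cp\ell^2. \tag{18}$$
*The constant $C$ does not depend on $\theta$.*

*Proof.* Fix a configuration and $\Gamma>0$. The anchors of sample $i$, the numbers $\phi_i^j(s)$, and whether $i$ is near are then functions of $f_i$ alone. They are determined before the memberships of $i$ are drawn.

For near $i$, (9) gives $\|y\|_{i,u_s}\le2\|y\|_{i,u}$. Condition on $f_i$ and the past. By (16), the $i$-th term of $y^TZ$ is a sum of $\ell$ independent centered variables, each with range of length at most $20J^2\rho^2\|y\|_{i,u}$. Put $\sigma^2=100\,\ell J^4\rho^4$ and $A=\sum_{i\le n_s}\nabla^2f_i(u)$. Applying Hoeffding's lemma successively in $i$ gives
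$$\mathbf E\exp\bigl(y^TZ-\tfrac12\sigma^2y^TAy\bigr)\le1\qquad\text{for every fixed } y.$$
Following the method of mixtures [1], integrate over $y\sim\mathcal N(0,(\sigma^2\Lambda)^{-1}I)$ to obtain
$$\mathbf E\Bigl[\det(I+A/\Lambda)^{-1/2}\exp\bigl(\|Z\|^2_{(A+\Lambda I)^{-1}}/(2\sigma^2)\bigr)\Bigr]\le1.$$
Since $A\preceq NI$, Markov's inequality gives $\|Z\|^2_{(A+\Lambda I)^{-1}}\le\sigma^2(2\Gamma+p\log(1+N))$, except with probability $e^{-\Gamma}$.

Next, $e^\phi-1\le2\phi$ on $[0,1]$, so $\mathbf E\exp\bigl(\Phi_j(s)-2\cdot4^{-j}\sum_i\phi_i^j(s)\bigr)\le1$. The exponent therefore exceeds $\Gamma$ with probability at most $e^{-\Gamma}$.

There are at most $(1+T|\mathcal G|)^{J+1}\le e^{Cp\ell^2}$ configurations. Take $\Gamma$ to be a large multiple of $p\ell^2$ and apply the union bound. ∎

### 7.1 Proof of Proposition 2

Adding a loss increases the Hessian and changes the gradient by at most $1$. Hence $\lambda_{n+1}(w)\le\lambda_n(w)+1/\Lambda$. It follows that $\lambda:=\lambda_n(u_t)\le2/c\le1/100$ for $n_{t-1}\le n\le n_t$.

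Let $H=\nabla^2F_n(u_t)$, and let $\|\Delta\|_H=r\sqrt\Lambda$ with $r\le1/4$. Then $\|\Delta\|\le r$, and (12) gives
$$F_n(u_t+\Delta)-F_n(u_t)\ge\Lambda\,(r^2/4-\lambda r).$$
The right side is positive at $r=1/4$, so by convexity $w_n^*$ lies inside this ellipsoid. At $w_n^*$ the left side is nonpositive, which forces $r\le4\lambda\le1/25$. Minimizing the right side gives $F_n(u_t)-F_n^*\le\Lambda\lambda^2\le v$. Stationarity gives $\|w_n^*\|\le N/\Lambda$, so $\|u_t\|\le N$. This proves (a).

For (b), take $n=n_t$ and $\Delta=u_{t+1}-u_t$. The rounding error has $H$-norm at most $\sqrt{N+\Lambda}\,\gamma\sqrt p/2\le\sqrt\Lambda/(10c)$. By (13),
$$\Lambda^{-1/2}\|H\Delta+\nabla F_n(u_t)\|_{H^{-1}}\le\frac19\cdot\frac2c+\frac{10}9\cdot\frac1{4c}+\frac1{10c}=\frac{0.6}c.$$
Thus $r=\Lambda^{-1/2}\|\Delta\|_H\le2.6/c\le0.013$. Integrating the Hessian along the step and using (12), we get
$$\lambda_n(u_{t+1})\le\frac1{1-r}\Bigl(\frac{0.6}c+\frac{r^2}{1-r}\Bigr)\le\frac1c.\qquad∎$$

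### 7.2 Proof of Proposition 4

The Hessian bound in (13) follows from Lemma 8, (9) and $J\rho\le1/100$. In the rest of the proof, constants do not depend on $\theta$.

Let $s\le t$ be the last checkpoint, so that $b(s,t)\le\beta$. Use the configuration given by the ancestors of $s$ and the point $u=u_t$. Its points lie in $\mathcal G$ by Proposition 2(a). If $s=0$, all sums over $i\le n_s$ below are empty.

Let $\mathcal K$ be the set of $i\le n_s$ whose level-$0$ anchor is not reset on the edges from $s$ to $t$. These indices are near. Summing (17) over those edges shows that at most $62\beta/\rho^2$ indices $i\le n_t$ lie outside $\mathcal K$. By (14), at most $120\beta$ indices are far. From (7) and (8),
$$\begin{aligned}\nabla F_{n_t}(u_t)-g_t={}&\sum_{i\in\mathcal K}\bigl(e_i^0(t)-e_i^0(s)\bigr)+\Bigl[\sum_{i\le n_t,\ i\notin\mathcal K}e_i^0(t)-\sum_{i\text{ near},\ i\notin\mathcal K}e_i^0(s)\Bigr]\\&+\Bigl[\sum_{i\text{ near}}e_i^\ell(s)-Z\Bigr]-\sum_{i\text{ far}}\zeta_i(s).\end{aligned}$$

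Fix $y$ with $\|y\|_H\le1$. Then $\sum_{i\le n_t}\|y\|_{i,u_t}^2\le1$ and $\|y\|\le\Lambda^{-1/2}$. For near $i$ we also have $\|y\|_{i,u_s}\le2\|y\|_{i,u_t}$. We bound the inner product of $y$ with each of the four terms.

*First term.* For $i\in\mathcal K$ with anchor $a$, the segment $[u_s,u_t]$ lies within distance $J\rho$ of $a$ in $\|\cdot\|_{i,a}$. Integrating $\nabla^2f_i-\nabla^2f_i(a)$ along the segment and using (9),
$$|y^T(e_i^0(t)-e_i^0(s))|\le4J\rho\,\|u_t-u_s\|_{i,u_s}\|y\|_{i,u_t}.$$
By Cauchy–Schwarz and (14), the sum is at most $4J\rho\sqrt{30\beta}$.

*Second term.* By (16), Cauchy–Schwarz and the count of indices outside $\mathcal K$, this term is at most $6J^2\rho^2\sqrt{62\beta/\rho^2}$.

*Third term.* By (16), the sum contributes at most $4J^2\rho^24^{-\ell}\sqrt N\le4J^2\rho^2$. Since $H\succeq\nabla^2F_{n_s}(u_t)$, (18) gives $|y^TZ|\le C\ell^{7/2}\rho^2\sqrt p$.

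*Fourth term.* By (16) and (12), $|y^T\zeta_i(s)|\le10\ell J^2\rho^2\Lambda^{-1/2}$. There are at most $120\beta$ such terms.

Since $\rho^2\beta=\theta v\ell^{-4}$ and $\rho^2\sqrt p=\theta\sqrt v\,\ell^{-4}$, the four bounds add up to
$$\|g_t-\nabla F_{n_t}(u_t)\|_{H^{-1}}\le C\Bigl(\ell^2\rho\sqrt\beta+\ell^{7/2}\rho^2\sqrt p+\ell^3\rho^2\beta/\sqrt v\Bigr)\le3C\sqrt{\theta v}.$$
This is at most $\sqrt\Lambda/(4c)$ when $\theta$ is small enough. ∎

### 7.3 Proof of Proposition 5

We keep $2\ell+1$ tables: level $0$ on $\mathcal I_0$, and levels $j-1$ and $j$ on each $\mathcal I_j$. A table is a balanced binary tree with leaves $1,\dots,N$. The leaf of a present sample with anchor $a$ stores $\nabla^2f_i(a)$ and $\nabla f_i(a)-\nabla^2f_i(a)a$. Other leaves store zeros, and each internal node stores the sums over its children. The sums of models in (7) and (8) are then read off the roots in $O(p^2)$ operations each.

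To update a table to time $t$, first undo changes until it is in its state at time $\pi(t)$. By (T3), a stack of overwritten values suffices. Each change is undone at most once, and undoing requires no evaluation.

Consider a table of level $k\in\{j-1,j\}$ on $\mathcal I_j$, and put $\Delta=u_t-u_{\pi(t)}$. (If $\pi(t)=0$, the table is empty.) Descend from the root, entering a node only if its matrix $A$ satisfies $\Delta^TA\Delta>\rho_k^2$. The stored matrices are positive semidefinite, so this search reaches exactly the old samples that (5) resets.

The leaves below an entered node satisfy $\sum_i\min\{1,\|\Delta\|^2_{i,a}/\rho_k^2\}\ge1$, where $a$ is the anchor of $i$. Each summand is at most $2\phi_i^j(t)$. Hence at most $2\Phi_j(t)$ nodes are entered at each depth. We evaluate the samples found and the new samples at $u_t$, and update the sums above them. The whole update takes $O(\Phi_j(t))$ evaluations and $O((1+\Phi_j(t))p^2\ell)$ operations.

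By (17) and (18),
$$\Phi_0(t)\le31\,b(\pi(t),t)/\rho^2,\qquad \Phi_j(t)\le62\,b(\pi(t),t)/\rho^2+Cp\ell^2\quad(j\ge1).$$
By (T2) and Proposition 3, $\sum_tb(\pi(t),t)\le3JBN$. Tables with $j\ge1$ are updated only at checkpoints, of which there are at most $3BN/\beta$ after time $0$. The total number of evaluations is therefore
$$O\bigl(\ell^2BN/\rho^2+p\ell^3BN/\beta\bigr)=O\bigl(BN\sqrt{p/v}\;\ell^6\bigr).$$
Multiplying by $p^2\ell$ and adding $N/v$ linear solves gives the operation count. ∎

### 7.4 Proof of Theorem 6

The substitution $w\mapsto w/8$ lets us use $8$-Lipschitz losses with $\Lambda=64cv$. Write $w=(x,z)$ with $z\in\mathbb R^q$, ignoring unused coordinates. Let $m\in(N/4,N/2]$, $q$ and $K$ be powers of two with $\Lambda\le\min\{m/q,m/K\}$.

The input consists of $m$ *hidden* losses, then $K$ stages of $m/K$ *steering* losses each, and then zero losses. The steering losses depend only on $x$. They lead the minimizer through $K$ locations, and at each location it depends on fresh information in all the hidden losses.

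**Steering.** Let $x_k$ minimize the sum of $4m\,h(\eta x)+\frac\Lambda2\|x\|^2$ and the steering losses of the first $k$ stages. Put $y_k=\eta x_k$. In each of the two cases we choose $\eta\le1$ and $\delta$ so that
$$\|y_k\|\le1,\qquad\|y_k-y_{k'}\|\ge4\delta\quad(k\ne k'). \tag{19}$$
We use the scalar bounds $t/3\le h'(t)\le t/2$ on $[0,1]$ and $0<h''\le1/2$.

For (a), let $x\in\mathbb R^K$ and $\eta=K^{-1/2}$. Stage $k$ consists of copies of $h(x^{(k)}-1)$, where $x^{(k)}$ is the $k$-th coordinate. By symmetry, the first $k$ coordinates of $x_k$ have a common value $\xi$ and the others vanish. Stationarity reads
$$\frac{4\xi}{1+\sqrt{1+k\xi^2/K}}+\frac{\Lambda K}m\xi=h'(1-\xi).$$
Thus $0<\xi<1$ and $3\xi\ge(1-\xi)/3$, so $\xi\ge1/10$. Hence (19) holds with $\delta=1/(40\sqrt K)$.

For (b), let $x\in\mathbb R$ and $\eta=1$. Every stage consists of copies of $h(x-1)$. Then $x_k$ is the zero of
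$$\Psi_k(\xi)=4h'(\xi)+\frac\Lambda m\xi-\frac kKh'(1-\xi),$$
and $0<x_k\le3/8$. The function $\Psi_{k+1}$ is increasing with slope at most $4$, and $\Psi_{k+1}(x_k)\le-1/(5K)$. Hence $x_{k+1}-x_k\ge1/(20K)$, and (19) holds with $\delta=1/(80K)$.

**Hidden losses.** Split the first $m$ indices into $q$ groups of size $r=m/q$, and let $j(i)$ be the group of $i$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For signs $\sigma_{ik}=\pm1$, define $f_i(x,z)=\psi_i(\eta x,z_{j(i)})$, where
$$\psi_i(y,\tau)=\frac12+4h(y)+4h(\tau)+\epsilon_0\delta^2\tau\sum_{k=1}^K\sigma_{ik}\,\chi\Bigl(\frac{\|y-y_k\|^2+\tau^2}{\delta^2}\Bigr).$$

By (19), the $K$ perturbations have disjoint supports inside the region $\|y\|\le2$, $|\tau|\le2$. Their derivatives of orders $0$ through $3$ are bounded by an absolute multiple of $\epsilon_0$. The unperturbed function has Hessian at least $I/2$ in that region. It also satisfies the inequality of Assumption 2 with constant $1$ in place of $2$.

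So for a small absolute $\epsilon_0>0$, each $f_i$ is convex, self-concordant, nonnegative and $8$-Lipschitz, with $f_i(0)\le1$. Moreover $\nabla^2\psi_i\succeq I/4$ in the region. An evaluation depends on at most one sign, and we reveal that sign to the algorithm.

**Decoding.** Let $S_{jk}=\sum_{i:\,j(i)=j}\sigma_{ik}$, and let $z_j^*$ solve
$$4r\,h'(z_j^*)+\Lambda z_j^*=-\epsilon_0\delta^2S_{jk}.$$
Since $|S_{jk}|\le r$, we have $|z_j^*|<\delta$. Near $(x_k,z^*)$ the perturbations are therefore linear in $z$ and constant in $x$. So $(x_k,z^*)$ is stationary, and it is the minimizer after stage $k$.

An output $(x,z)$ with gap at most $v$ lies within distance $\sqrt{2v/\Lambda}\le1$ of this point. The curvature bound then gives $\|z-z^*\|^2\le8v/r$. Define
$$\hat S_{jk}=-\frac{4r\,h'(z_j)+\Lambda z_j}{\epsilon_0\delta^2}.$$
Since $2r+\Lambda\le3r$, an accurate output satisfies
$$\sum_{j\le q}(\hat S_{jk}-S_{jk})^2\le\frac{72\,rv}{\epsilon_0^2\delta^4}. \tag{20}$$
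We show that $mK/4$ evaluations do not suffice to achieve (20) for every $k$. This is at least $K/16$ passes.

**Part (a).** Take $q\in(p/4,p/2]$. Let $K$ be the largest power of two not exceeding $\kappa'\sqrt{p/v}$. Here $\kappa'\le1/2$ is a constant small enough that the right side of (20) is at most $rq/1000$. The hypotheses ensure that $K\ge1$, $K+q\le p$ and $\Lambda\le\min\{m/q,m/K\}$.

Draw the signs independently and uniformly. After at most $mK/4$ evaluations, at least $qK/2$ pairs $(j,k)$ have at least $r/2$ unrevealed signs. Given the whole run, the unrevealed signs remain independent and uniform.

A sum of $n$ uniform signs lies in a given open interval of length $\sqrt n/2$ with probability at most $1/2$. Indeed, the interval contains at most $\lceil\sqrt n/4\rceil$ possible values, and each has probability at most $\min\{1/2,n^{-1/2}\}$.

Each of the pairs above therefore has squared error at least $r/32$ with conditional probability at least $1/2$, independently of the others. With probability at least $1/2$, this happens for at least half of them. The total squared error is then at least $rqK/128$, which violates (20) for some $k$. Hence the algorithm fails with probability at least $1/2$ for some choice of signs.

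**Part (b).** Take $q=1$, so that $r=m$. Let $K$ be the largest power of two not exceeding $\kappa'(N/v)^{1/4}$. For small $\kappa'$, the right side of (20) is less than $m^2/4$. The hypothesis $N\ge Cv$ ensures $K\ge1$ and $\Lambda\le m/K$.

Run the algorithm with all signs equal to $+1$. After at most $mK/4$ evaluations, some stage $k$ has at least $m/2$ unrevealed signs. Flipping them leaves the run unchanged and changes $S_{1k}$ by at least $m$. So (20) fails on one of the two inputs. ∎

### 7.5 Proof of Theorem 7

**Part (a).** We keep the batches and the Newton step of Algorithm 1, take $\pi(t)=t^-$, and change the estimates. Proposition 2, the bound $b(0,t)\le3N$, and (15) remain valid, because their proofs do not use Assumption 2.

A convex function $f$ with $\nabla^2f\preceq I$ satisfies
$$\|\nabla f(w)-\nabla f(x)\|^2\le2\bigl(f(w)-f(x)-\nabla f(x)^T(w-x)\bigr).$$
Apply this at $x=w_{n_s}^*$ with $w=u_s$ and with $w=u_t$. For centered iterates, (15) gives
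$$\sum_{i\le n_s}\|\nabla f_i(u_t)-\nabla f_i(u_s)\|^2\le12\,b(s,t). \tag{21}$$

Let $A$ be a large constant. We estimate gradients recursively, as in [8], but along the tree. Set $G_0=0$ and $g_t=\Lambda u_t+G_t$. With $s=\pi(t)$, put
$$G_t=G_s+\sum_{n_s<i\le n_t}\nabla f_i(u_t)+\frac1{q_t}\sum_{i\in\mathcal S_t}\bigl(\nabla f_i(u_t)-\nabla f_i(u_s)\bigr).$$
Here $\mathcal S_t$ is a fresh subset of $\{1,\dots,n_s\}$ that contains each index independently with probability $q_t=\min\{1,A\ell^3b(s,t)/v^2\}$.

Condition on the past, and suppose that $u_1,\dots,u_t$ are centered. If $q_t=1$, no error is added at time $t$. Otherwise the added error is a sum of independent centered vectors of norm at most $2v/(A\ell^3)$. By (21), their total variance is at most $12v^2/(A\ell^3)$. By Bernstein's inequality [22], the sum has norm at most $v/(4\ell)$, except with probability $N^{-2}$. A root path has at most $\ell$ edges, so the error of $g_t$ has norm at most $v/4$. This gives the gradient bound in (13).

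For the Hessian, use a fresh subsample of rate $q=\min\{1,A\ell/v\}$, reweighted by $1/q$, and add $\Lambda I$. After conjugation by $H^{-1/2}$, the centered summands have norm and total variance at most $1/(q\Lambda)$. The matrix Bernstein inequality [22] gives the Hessian bound in (13), except with probability $N^{-2}$.

By induction, all iterates are centered with probability $1-O(1/N)$. We have $\sum_tb(\pi(t),t)\le3\ell N$, and Chernoff's inequality bounds the sizes of the subsamples. The number of evaluations is therefore $\tilde O(N+N^2/v^2)$. Each subsample can be drawn in time proportional to its size, which gives the operation count.

**Part (b).** We reduce from the orthogonal vectors problem; see [2] for such reductions to static ERM. The input consists of $X_1,\dots,X_m,Y_1,\dots,Y_m\in\{0,1\}^d$ with $d=\lceil\log_2^2m\rceil$. The task is to decide whether $X_j^TY_k=0$ for some $j,k$. Under SETH, no randomized algorithm does this in time $O(m^{2-\epsilon'})$ for any $\epsilon'>0$ [23]. We may assume that every $X_j$ is nonzero.

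Let $p=d+1$, $w=(\tau,x)$, $r=d^2$, $Y_0=0$ and $\bar w_k=(2r,rY_k)$. First present $12\Lambda d^2$ copies of each of the losses
$$\varphi\Bigl(\frac{\tau/4-X_j^Tx}{2d}\Bigr),\qquad j=1,\dots,m. \tag{22}$$
Then perform the following stage for each $k=1,\dots,m$.

1. For each coordinate $i$ with $\sigma=Y_k^{(i)}-Y_{k-1}^{(i)}\ne0$, present $2\Lambda r$ copies of the steering loss $\varphi((\tau-\sigma x^{(i)})/2)$.
2. Let $M$ be the number of steering losses so far. Present copies of $\varphi(-\tau/(2r))$ until their total number is within $1$ of $2r(1+e)(2\Lambda r+M/2)$.
3. Test whether the current output is within distance $1$ of $\bar w_k$.

All feature vectors have norm at most $1$, and the number of losses is $O(m\Lambda d^5)$. Since $v\le pN^\alpha$, for large $m$ they fit into an input of length $N=\lceil m^{\nu}\rceil$, for any fixed $\nu>1/(1-\alpha)$. We pad the end with zero feature vectors.

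Within distance $2$ of $\bar w_k$, every steering loss has argument at least $r/2-2$. Its slope $\varphi'$ there is $1-O(e^{-r/2})$. On this ball, the regularizer and the steering losses of the first $k$ stages therefore have total $x$-gradient $\Lambda(x-rY_k)+o(1)$ as $m\to\infty$. At $\bar w_k$, their $\tau$-derivative is $2\Lambda r+M/2+o(1)$, and the losses of step 2 cancel it up to $o(1)$.

Suppose that no $X_j$ is orthogonal to $Y_k$. Then every argument in (22) is at most $-d/4$ at $\bar w_k$. Since $Ne^{-d/4}\to0$, the full gradient at $\bar w_k$ is $o(1)$. By strong convexity, the minimizer is within $o(1)$ of $\bar w_k$.

Suppose instead that $X_j^TY_k=0$. The corresponding argument in (22) is at least $d/4-2\ge0$ throughout the ball. Consider the derivative in the unit direction $(0,\mathbf 1/\sqrt d)$. Every loss in (22) contributes a nonpositive amount, and the copies of loss $j$ contribute at most $-12\Lambda d^2/(4d^{3/2})\le-3\Lambda$. All remaining terms contribute at most $2\Lambda+o(1)$. So the ball contains no stationary point, and the minimizer is at distance more than $2$ from $\bar w_k$.

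An output satisfying (2) is within $\sqrt{2/c}\le0.1$ of the minimizer, so the tests decide the instance. The total time is $(N+N^{2-2\alpha-\epsilon})\,\mathrm{poly}(d)$. Since $\alpha<1/2$, taking $\nu$ close enough to $1/(1-\alpha)$ makes this $O(m^{2-\epsilon'})$ for some $\epsilon'>0$, contradicting SETH. ∎
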